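# How Far Can Leaps-and-Bounds Leap When the Covariates Come in Random Order?

Claude

*Autonomous unpublished manuscript*

## Abstract

The leaps-and-bounds algorithm (LB) finds a best subset of each size among $m$ covariates by examining part of a tree of $2^{m-1}$ pairs of subsets. We ask how small this part can be when the data are as favorable as possible but the covariates are listed in random order.

Without a warm start, the breadth-first scan of Ni and Huo (2006) examines at least about $1.618^m$ pairs on average for every strictly monotone criterion, with or without their additional optimality tests (LBOT). The golden ratio is the best possible base over this class of criteria. For LB with an arbitrary scan, the least expected number of pairs has order $\sqrt m\,(4/3)^m$, and a depth-first scan attains it on an orthogonal regression.

For Gaussian designs with $n/m\to\infty$ and independent, identically distributed coefficients of finite variance, we find the exact exponents of both scans and of pre-sorted LB. In this model, no adaptive ordering improves on the exponent of pre-sorting, and LBOT saves only $e^{o(m)}$ pairs.

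**AMS Subject Classification.** Primary 62J05, secondary 68W40, 90C57.

**Key Words and Phrases.** subset selection, leaps and bounds, pair tree, optimality tests, average-case complexity.

## 1 Introduction

Consider the regression model
$$y=\Phi x+\varepsilon,$$
with $n$ observations, an intercept, and centered covariates $\phi_1,\dots,\phi_m$ of unit length. For each $k$, we want the $k$ covariates with the least residual sum of squares (RSS). The LB algorithm of Furnival and Wilson (1974) finds them using only the fact that deleting covariates increases the RSS. Ni and Huo (2006) recast LB as a scan of a single *pair tree*, driven by a queue. They added tests based on coefficients and residuals, obtaining LBOT, and measured the cost by the number $N$ of pairs examined.

In their simulations, $N/2^{m-1}$ decreases as $m$ grows. We ask how far this can go: *if the covariates are listed in no particular order, how small can $N$ be on the most favorable data?* The worst case is easy, since orthonormal covariates of equal importance force $N=2^{m-1}$. The evidence that we know of for other cases is experimental (see Section 7).

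We give three results.

- **The queue cannot beat the golden ratio** (Theorem 3.1). Without a warm start, the expected value of $N$ is at least half the Fibonacci number $F_{m+2}$. This holds for LB, for LBOT, and for every valid sharpening of the threshold in LBOT. The base is sharp among strictly monotone criteria. We do not know whether an RSS criterion attains it.
- **No scan takes LB below $4/3$ in expectation** (Theorem 4.1). For a typical order, the corresponding base is about $1.29$. A stack attains both bases on an orthogonal regression.
- **The random experiments of Ni and Huo have exact exponents** when $n/m\to\infty$ (Theorem 5.1). For normal coefficients, our formulas evaluate to bases of about $1.70$ for the queue, $1.52$ for the stack, and $1.32$ after pre-sorting. The additional tests change none of them, and no adaptive ordering improves the last.

The idea behind the first result is a symmetry. When the queue reaches a pair, the current best subset of the relevant size comes from an initial segment of the covariates. Whenever the set used for bounding is at least as large as that segment, it has at least an even chance of containing a subset that is as good. The number of such pairs grows like the Fibonacci numbers.

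Section 2 reviews the pair tree and the tests. Sections 3, 4 and 5 state and prove the three results. Section 6 compares them with the simulations of Ni and Huo. Section 7 discusses related work, and Section 8 concludes.

## 2 Review of Basics

### 2.1 The Pair Tree

Let $m\ge3$ and write $[j]=\{1,\dots,j\}$. A *criterion* is a real function $R$ on the subsets of $[m]$ with $R(A)>R(B)$ whenever $A\subsetneq B$. If $\Phi$ has full column rank and the errors have a density, RSS is a criterion with probability one. Put
$$M_k(B)=\min\{R(T):T\subset B,\ |T|=k\}.$$

The root of the pair tree is $(\emptyset,[m])$. Unwinding the recursion in Ni and Huo (2006, Section 5.1) shows that the other nodes are indexed by the nonempty sets $S\subset[m-1]$. For such a set we always write
$$k=|S|,\quad j=\max S,\quad D=[j]\setminus S,\quad d=|D|=j-k,\quad S^+=[m]\setminus D.$$
The *pair $S$* has first set $S$ and second set $S^+\setminus\{j\}$. The tree has the following properties.

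- The pair $S$ is at level $d+1$. Its parent is the pair with second set $S^+$. Siblings are arranged from left to right by decreasing $j$.
- The subtree at $S$ contains $S$ and the sets $(S\setminus\{j\})\cup T$ with $\emptyset\ne T\subset\{j+1,\dots,m\}$. All of these are proper subsets of $S^+$ with at least $k$ elements.
- Every subset of $[m]$ occurs once. There are $\binom{j-1}{d}$ pairs with given $j$ and $d$.

### 2.2 Scans and Tests

The root and level 1, which make up $m$ pairs, are examined first. A *scan* then gives each remaining pair a turn, after those of its parent and left siblings. The *queue* proceeds level by level, from left to right; this is the scan of Ni and Huo. The *stack* proceeds depth-first, from left to right.

At its turn, a pair is either examined or skipped. A set is *earlier* if its pair has already had its turn, whether or not it was examined. The *incumbent* $\Omega_{(k)}$ is the best $k$-set examined so far. LB skips $S$ and its subtree if
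$$R(S^+)\ge R(\Omega_{(k)}).\tag{2.1}$$

LBOT, for $R=\mathrm{RSS}$, has an additional test. Let $B$ be the second set of a pair, and let $\hat\beta$ be the coefficient vector of the fit on $\Omega_{(k)}$. Let $g$ list the inner products of the residual of this fit with the covariates in $B\cup\Omega_{(k)}$. Let $\mu$ be the largest absolute correlation between two of these covariates, and put $k_1=\min(2k,|B\cup\Omega_{(k)}|)$. Define
$$\Theta(k)=\Big\{i\in\Omega_{(k)}:\ |\hat\beta_i|>\frac{\|g\|_\infty+\|g\|_{(k_1)}}{1-(k_1-1)\mu}\Big\},\tag{2.2}$$
where $\|g\|_{(k_1)}$ is the Euclidean norm of the $k_1$ entries largest in absolute value. By Theorem 4.1 of Ni and Huo, every $k$-set $T\subset B$ with $R(T)\le R(\Omega_{(k)})$ contains $\Theta(k)$. Their proof needs a positive denominator, so we put $\Theta(k)=\emptyset$ otherwise.

A $k$-set below this pair is *ruled out* if it fails to contain $\Theta(k)$, or if $R(B)\ge R(\Omega_{(k)})$. LBOT applies (2.1), and may also skip any pair whose two sets have been ruled out.

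**Lemma 2.1** *Under LB or LBOT, $R(\Omega_{(k)})$ always equals the least value of $R$ on the earlier $k$-sets, and it decreases with $k$. LB examines a pair $S$ with $d\ge1$ if and only if $R(S^+)<R(T)$ for every $k$-set $T$ earlier than $S$.*

**Proof.** Every earlier set other than $[m]$ has an earlier extension by one element. For a second set, take the parent's second set. For a nonempty first set $S$, take $S\cup\{j+1\}$, which belongs to the left sibling or the parent. Hence the least value on the earlier $k$-sets decreases with $k$.

The first assertion now follows by induction on time. When (2.1) holds, a set of size $l\ge k$ in the subtree has value greater than $R(S^+)\ge R(\Omega_{(k)})\ge R(\Omega_{(l)})$, so it cannot improve its incumbent. Neither can a set that has been ruled out.

The condition in the second assertion is therefore necessary. If it holds, then at the turn of $P$, where $P$ is $S$ or a non-root ancestor of $S$,
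$$R(P^+)\le R(S^+)<R(\Omega_{(k)})\le R(\Omega_{(|P|)}).$$
So $S$ is examined. $\square$

**Lemma 2.2** *Let $S$ be a pair with $d\ge1$, and let $p=\min D$.*

1. *Under the queue, every $k$-subset of $[j-1]$ is earlier than $S$. If $j\le m-2$, every earlier $k$-set is contained in $[j]$.*
2. *Under the stack, every set containing $[p]$ is earlier than $S$.*

**Proof.** A first set of size $k$ with maximum $j'$ is at level $j'-k+1$. A second set at level at most $d+1$ has at least $m-d-1$ elements, which exceeds $k$ if $j\le m-2$. This proves part 1.

The level-1 ancestor of $S$ is the pair $[p]$. Any proper superset of $[p]$ is in the root or in the subtree of a level-1 pair $[p']$ with $p'>p$. This proves part 2. $\square$

## 3 The Queue and the Golden Ratio

### 3.1 A Bound for All Forcing Tests

We say that a variant of the algorithm uses *forcing tests* if it skips a pair $S$ only when the following holds at some time up to the turn of $S$:

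> Some covariate in $\Omega_{(k)}\setminus S$ belongs to every $k$-set $T\subset S^+$ with $R(T)\le R(\Omega_{(k)})$.

LB has this property, because no such $T$ exists when it skips $S$. LBOT has it too, because the second set of every ancestor of $S$ contains $S^+$. So does any valid improvement of (2.2), however expensive to compute. Incumbents are still drawn from the examined sets; that is, there is no warm start.

Let $\gamma=(1+\sqrt5)/2$, and let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers.

**Theorem 3.1** *Put the covariates in uniformly random order and use the queue.*

1. *For every criterion and all forcing tests, $\mathbb EN\ge F_{m+2}/2$.*
2. *Uniformly over criteria and forcing tests, $N\ge\gamma^{m-o(m)}$ with probability $1-o(1)$.*
3. *For each $m$, there is a criterion for which LB has $\mathbb EN\le m^4\gamma^m$.*

### 3.2 Proof of Theorem 3.1

**Lemma 3.2** *If $d\ge1$, $j\le m-2$ and $M_k(S^+)\le M_k([j])$, then $S$ is examined.*

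**Proof.** Let $T$ be a best $k$-subset of $S^+$. Up to the turn of $S$, we have $\Omega_{(k)}\subset[j]$ by Lemma 2.2, so $R(T)\le R(\Omega_{(k)})$. Every covariate in $\Omega_{(k)}\setminus S$ lies in $D$, hence outside $T$. No forcing test can skip $S$. $\square$

*Part 1.* Consider a pair with $d\ge1$, $j\le m-2$ and $j+d\le m$. Then $|S^+|\ge j$, so we can fix a set of positions $B\subset S^+$ with $|B|=j$. Some permutation of the positions interchanges $B$ and $[j]$. Hence
$$\mathbb P\{M_k(S^+)\le M_k([j])\}\ge\mathbb P\{M_k(B)\le M_k([j])\}\ge\tfrac12.$$

To count these pairs, use $\sum_{j+d=i}\binom{j-1}{d}=F_i$ and $\sum_{i\le m}F_i=F_{m+2}-1$. The terms with $j\ge m-1$ total $m$, and the other terms with $d=0$ total $m-2$. This leaves $F_{m+2}-2m+1$ pairs. By Lemma 3.2,
$$\mathbb EN\ge m+\tfrac12(F_{m+2}-2m+1)>\tfrac12F_{m+2}.$$

*Part 2.* For large $m$, set
$$u=\lfloor m/(\gamma+2)\rfloor,\quad h=\lceil m^{2/3}\rceil,\quad j=m-u,\quad d=u-h,\quad k=j-d.$$
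Stirling's formula gives $\binom{j-1}{u}=\gamma^{m-o(m)}$.

For a set $U$ of at most $u$ covariates, let $f(U)=M_k(U^c)$. This function is nondecreasing under inclusion. Let $\theta$ be the least number such that
$$\mathcal A=\{U:|U|=u,\ f(U)\le\theta\}$$
contains at least a fraction $1/m$ of all $u$-sets. The last $u$ positions hold a uniformly random $u$-set. Thus $M_k([j])\ge\theta$ with probability at least $1-1/m$.

For a uniformly random $u$-set $U$, let $X=\min_{A\in\mathcal A}|U\setminus A|$. Exchanging one element changes $X$ by at most one. Exposing the elements one at a time, Azuma's inequality gives
$$\mathbb P\{|X-\mathbb EX|\ge a\}\le2e^{-a^2/(2m)}.$$
Since $\mathbb P\{X=0\}\ge1/m$, we get $\mathbb EX\le\sqrt{2m\log(2m)}$, and hence $\mathbb P\{X>h\}=o(1)$. If $X\le h$, then $U$ contains a $d$-set $D$ with $f(D)\le\theta$.

By Markov's inequality, with probability $1-o(1)$ at least half of the $u$-subsets of $[j-1]$ contain such a $D$. Each $D$ lies in at most $m^h$ of them, so there are at least $\gamma^{m-o(m)}$ different sets $D$. For each one, $S=[j]\setminus D$ satisfies $M_k(S^+)\le\theta\le M_k([j])$. Lemma 3.2 completes the proof.

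*Part 3.* Since $\gamma^{-1}+\gamma^{-2}=1$, the binomial theorem gives
$$\binom{a+b}{a}\le\gamma^{a+2b}.\tag{3.1}$$
Mark each nonempty set of covariates independently with probability $m\gamma^{-m}$, and define
$$R(\Omega)=-\frac{|\Omega|}{m+1}-\max\{|T|:T\subset\Omega,\ T\text{ marked}\},$$
where an empty maximum is zero. This is a criterion.

Fix $k,d\ge1$, and consider the $\binom{j-1}{d}=\frac kd\binom{j-1}{k}$ pairs with these parameters. If $\binom{j-1}{k}\le\gamma^m$, there are at most $m\gamma^m$ of them.

Otherwise, $[j-1]$ contains a marked $k$-set except with probability at most $e^{-m}$. When it does, Lemmas 2.1 and 2.2 show that $S$ is examined only if $S^+$ contains a marked set of size $l\ge k$. By (3.1), the expected number of these pairs examined is at most
$$2^me^{-m}+m\gamma^{-m}\sum_{l=k}^{m-d}\binom{k+d}{k}\binom{m-d}{l}
\le1+m\gamma^{-m}\sum_{l=k}^{m-d}\gamma^{k+2d}\gamma^{2m-2d-l}
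\le1+m^2\gamma^m.$$

There are fewer than $m^2/2$ choices of $(k,d)$. So the mean of $N$ over both the marks and the order is at most $m^4\gamma^m$. Some choice of marks does at least as well. $\square$

## 4 A Limit for Every Scan

### 4.1 The Best Case of LB

Define
$$L_m=\sum_{k=0}^m\binom{m+k}{k}\Big/\binom{2k}{k}.$$
With $H(a,b)=a\log a-b\log b-(a-b)\log(a-b)$, let
$$\kappa=\max_{0\le\alpha\le t\le1}H\big(t(1-\alpha),\,t-\alpha\big).$$
Numerically, $e^\kappa\approx1.29$.

**Theorem 4.1** *We have $L_m\sim\sqrt{\pi m/3}\,(4/3)^{m+1}$. Put the covariates in uniformly random order and run LB.*

1. *For every criterion and every scan, $\mathbb EN\ge L_m-(m+1)/2$, and $N\ge e^{\kappa m-o(m)}$ with probability $1-o(1)$. This holds even if optimal subsets are supplied as the initial incumbents.*
2. *Suppose that the covariates are orthonormal and their squared inner products with $y$ are $2^{-1},\dots,2^{-m}$. For $R=\mathrm{RSS}$, the stack has $\mathbb EN\le(6+o(1))L_m$, and $N\le e^{\kappa m+o(m)}$ with probability $1-o(1)$.*

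The random order is essential. If the covariates in part 2 are sorted by decreasing importance, then $N=m$.

### 4.2 Proof of Theorem 4.1

The numbers $(3/4)^{m+1}\binom{m+k}{k}4^{-k}$, $k\ge0$, form a negative binomial distribution with mean $(m+1)/3$ and variance $O(m)$. Also, $4^k/\binom{2k}{k}\sim\sqrt{\pi k}$, and this ratio is $O(\sqrt m)$ for $k\le m$. Chebyshev's inequality gives the asymptotic formula for $L_m$.

*Part 1.* If $R(S^+)<M_k([m])$, then LB examines $S$, whatever the incumbents are. Indeed, if $P$ is $S$ or a non-root ancestor of $S$, then
$$R(P^+)\le R(S^+)<M_k([m])\le M_{|P|}([m]).\tag{4.1}$$

Fix a best $k$-set $T_k$ for each $k$ before ordering the covariates. Since $|S^+|>k$, inequality (4.1) holds whenever $D\cap T_k=\emptyset$. Therefore
$$\mathbb EN\ge1+\sum_{k=1}^{m-1}\binom mk^{-1}\sum_{d=0}^{m-1-k}\binom{k+d-1}{k-1}\binom{m-d}{k}.$$
By Vandermonde's convolution, the inner sum is $\binom{m+k}{2k}-\binom{m-1}{k-1}$. The $k$th term is thus $\binom{m+k}{k}/\binom{2k}{k}-k/m$. Summing gives $L_m-(m+1)/2$.

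Next, let $(k/m,j/m)$ tend to a maximizer $(\alpha,t)$ in the definition of $\kappa$. It is an interior point, since the function vanishes on the boundary. With probability $1-o(1)$, the set $[j-1]\setminus T_k$ has $t(1-\alpha)m+o(m)$ elements. Each of its $d$-subsets gives an examined pair, and there are $e^{\kappa m-o(m)}$ of them.

*Part 2.* Call $w_i=\langle y,\phi_i\rangle^2$ the weight of covariate $i$. Up to a constant, $R(\Omega)$ is the total weight outside $\Omega$. For a pair with $d\ge1$, put
$$p=\min D,\quad m'=m-p,\quad a=k-p\ge0,\quad d'=d-1.$$

Let $K$ consist of the $a$ heaviest covariates in the last $m'$ positions. By Lemma 2.2, the $k$-set $[p]\cup K$ is earlier than $S$. Each weight exceeds the sum of all smaller weights. Hence $S$ is skipped if $D$ meets $K$.

For given $p,a,d'$, there are $\binom{a+d'}{a}$ pairs, and $K$ is a uniformly random $a$-subset of the last $m'$ positions. So the expected number of examined pairs with given $p$ and $a$ is at most
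$$\sum_{d'}\binom{a+d'}{a}\frac{\binom{m'-d'}{a}}{\binom{m'}{a}}
\le\frac{\binom{m'+a+1}{2a+1}}{\binom{m'}{a}}
=2\,\frac{\binom{m'+a+1}{a+1}}{\binom{2a+2}{a+1}}.$$
Since $a\le m'-2$, we obtain
$$\mathbb EN\le m+2\sum_{m'<m}L_{m'}=(6+o(1))L_m.$$

Finally, put $t=(j-1-p)/m'$ and $\alpha=a/m'$, so that $d'=(t-\alpha)m'$. For an examined pair, $D\setminus\{p\}$ is a $d'$-subset of $\{p+1,\dots,j-1\}\setminus K$. Apply Hoeffding's inequality for sampling without replacement and a union bound. With probability $1-o(1)$, the latter set has $t(1-\alpha)m'+O(m^{2/3})$ elements for all $(p,j,k)$ simultaneously. Each of the at most $m^3$ triples then contributes at most $e^{\kappa m'+o(m)}$ pairs. $\square$

## 5 Exact Exponents in Random Experiments

### 5.1 Three Exponents

We use the model of Ni and Huo (2006, Section 6.1.2), with a general coefficient distribution. The covariates are independent $N(0,I_n)$ vectors, subsequently standardized. The errors are independent $N(0,1)$. The coefficients $x_i$ are independent draws from a fixed distribution with finite variance. These three ingredients are independent. We take $R=\mathrm{RSS}$ and let $m\to\infty$ with $n/m\to\infty$.

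Let $W=(x_1+\xi_1)^2$, where $\xi_1$ is an independent standard normal variable, and let $\ell(u)=\log(1+e^{-u})$. For $s,a>0$, let $r(s,a)$ be the unique positive solution of
$$r=\mathbb E\,\ell\big(r|W-s|/a\big).$$
Define
$$\rho_Q=\sup_{s>0}r(s,\mathbb EW),\qquad \rho_S=\sup_{s>0}r\big(s,\mathbb E\min(W,s)\big),$$
$$\rho_P=\sup_{s,q>0}\ \inf_{\lambda\ge0}\Big\{\mathbb E\big[\ell(\lambda|W-s|);\,W>q\big]+\lambda\,\mathbb E\big[\min(W,s);\,W\le q\big]\Big\}.$$

*Pre-sorting* means ordering the covariates by decreasing $|\langle y,\phi_i\rangle|$.

We also allow reordering inside the tree. The pair $S$ corresponds to the *state* $(A,D)$, with $A=S\setminus\{j\}$, in which the covariates in $A$ have been kept and those in $D$ dropped. The states form a complete binary tree of depth $m-2$. In an *adaptive ordering*, the covariate $i$ to be decided next may depend arbitrarily on the state and the data. The corresponding pair is $(A\cup\{i\},[m]\setminus(D\cup\{i\}))$, and rule (2.1) is unchanged.

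**Theorem 5.1** *In this model, the following statements hold in probability.*

1. *For LB in the given order, $m^{-1}\log N$ tends to $\rho_Q$ under the queue and to $\rho_S$ under the stack. Moreover, $\rho_S<\rho_Q$.*
2. *For pre-sorted LB with any scan, $m^{-1}\log N\to\rho_P>0$. For LB with any adaptive ordering and any initial incumbents, $m^{-1}\log N\ge\rho_P-o(1)$.*
3. *Under the queue, under the stack, and after pre-sorting, LBOT examines all but $e^{o(m)}$ of the pairs that LB examines.*

Ni and Huo asked for conditions under which their additional tests give no reduction. Part 3 gives an asymptotic answer: in this model, the fraction of pairs saved is exponentially small.

### 5.2 Proof of Theorem 5.1

**Reduction to weights.** Let $G$ be the Gram matrix of the covariates, and let $v_i=\langle y,\phi_i\rangle$. The singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt n\pm(\sqrt m+a)$ with probability at least $1-2e^{-a^2/2}$ (Vershynin, 2012, Corollary 5.35). Centering replaces $n$ by $n-1$. It follows that $\|G-I\|\to0$ in probability.

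We can write $v=Gx+G^{1/2}\xi$, where $x$ now omits the intercept and $\xi$ is standard normal and independent of $(G,x)$. Put $z=x+\xi$ and $w_i=z_i^2$. The $w_i$ are independent copies of $W$, which has finite mean and no atoms.

The tests depend only on $(G,v)$, so we may take the $(x_i,\xi_i)$ from one infinite sequence. By passing to subsequences, we may assume that $\|G-I\|\to0$ almost surely. Fix an outcome for which, in addition, the empirical distribution and the mean of $w_1,\dots,w_m$ converge to those of $W$. Then $\max_iw_i=o(m)$ and $\|v-z\|_2=o(\sqrt m)$. Writing $w(\Omega)=\sum_{i\in\Omega}w_i$, we have, uniformly in $\Omega$,
$$R(\Omega)=R(\emptyset)-v_\Omega^TG_{\Omega\Omega}^{-1}v_\Omega=R(\emptyset)-w(\Omega)+o(m).\tag{5.1}$$

Also, $\sum_i|v_i^2-w_i|=o(m)$, and sorting two sequences does not increase their $\ell_1$ distance. So (5.1) remains true after pre-sorting if we replace $(w_i)$ by its decreasing rearrangement. We do so in that case.

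**A threshold form of the test.** Let $\mathrm{top}_k(B)$ be the sum of the $k$ largest weights in $B$. We use the standard identity
$$\mathrm{top}_k(B)=\min_{s\ge0}\Big\{ks+\sum_{i\in B}(w_i-s)_+\Big\},$$
in which the $k$th largest weight attains the minimum. Define
$$c_s(S)=\sum_{i\in S}(s-w_i)_++\sum_{i\in D}(w_i-s)_+.$$
Substitution gives
$$w(S^+)-\mathrm{top}_k([j])=\max_{s\ge0}\Big\{\sum_{i>j}w_i-c_s(S)\Big\},\tag{5.2}$$
$$w(S^+)-\mathrm{top}_k([m])=\max_{s\ge0}\Big\{\sum_{i>j}\min(w_i,s)-c_s(S)\Big\}.\tag{5.3}$$
In each identity, one maximizer serves all $S$ with the same $j$ and $k$.

The cost $c_s(S)$ is the sum of $|w_i-s|$ over the symmetric difference of $S$ and $\{i\le j:w_i>s\}$. So we need to count subsets with a small sum, which we do by Cramér's tilting argument.

**Lemma 5.2** *Let $I=I_m\subset[m]$. Suppose that $m^{-1}\sum_{i\in I}\delta_{w_i}$ converges weakly to a finite measure $\nu$ without atoms, and that $s_m\to s<\infty$. Put $u_i=|w_i-s_m|$, and for $b\ge0$ let*
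$$\Lambda(\nu,s,b)=\inf_{\lambda\ge0}\Big\{\lambda b+\int\ell(\lambda|w-s|)\,d\nu(w)\Big\}.$$
*At most $e^{m\Lambda+o(m)}$ sets $X\subset I$ satisfy $\sum_{i\in X}u_i\le bm+o(m)$. If $b>0$ and $\delta>0$, there is an $\eta>0$ such that, for large $m$, at least $e^{m(\Lambda-\delta)}$ sets satisfy $\sum_{i\in X}u_i\le(b-\eta)m$.*

**Proof.** For every $\lambda\ge0$, the first count is at most $e^{\lambda(bm+o(m))}\prod_i(1+e^{-\lambda u_i})$. This gives the upper bound.

For the lower bound, we may assume $\nu\ne0$. The expression being minimized has derivative $b-C(\lambda)$, where
$$C(\lambda)=\int\frac{|w-s|}{1+e^{\lambda|w-s|}}\,d\nu(w)$$
decreases strictly to zero. Let $\lambda_*$ be the minimizer, and take $\lambda>\lambda_*$. Then $C(\lambda)<b$.

Include each $i$ in $X$ independently with probability $(1+e^{\lambda u_i})^{-1}$. The sum $\sum_{i\in X}u_i$ has mean $mC(\lambda)+o(m)$ and variance $O(m)$. So it equals $mC(\lambda)+o(m)$ with probability at least $1/2$. Each set with such a sum has probability $e^{-mJ(\lambda)+o(m)}$, where
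$$J(\lambda)=\lambda C(\lambda)+\int\ell(\lambda|w-s|)\,d\nu(w).$$
Hence there are at least $e^{mJ(\lambda)-o(m)}$ such sets. Either $\lambda_*=0$ or $C(\lambda_*)=b$, and in both cases $J(\lambda)\to\Lambda$ as $\lambda\downarrow\lambda_*$. $\square$

**The exponents.** Let $\mathcal L$ be the distribution of $W$. When $j/m\to t$, the measure $m^{-1}\sum_{i\le j}\delta_{w_i}$ has a limit $\nu_t$. The sum over $i>j$ in (5.2) or (5.3), divided by $m$, has a limit $b(s,t)$. These limits are as follows, where $\mathbb P\{W>q\}=t$.

| Case | Identity | $\nu_t$ | $b(s,t)$ |
|---|---|---|---|
| queue | (5.2) | $t\mathcal L$ | $(1-t)\,\mathbb EW$ |
| stack | (5.3) | $t\mathcal L$ | $(1-t)\,\mathbb E\min(W,s)$ |
| pre-sorted | (5.3) | $\mathcal L$ restricted to $(q,\infty)$ | $\mathbb E[\min(W,s);W\le q]$ |

Write $\Lambda(s,t)=\Lambda(\nu_t,s,b(s,t))$. It is zero if $t=0$ or $b(s,t)=0$, and positive otherwise. We claim that in each case
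$$m^{-1}\log N\to\sup_{s,t}\Lambda(s,t).\tag{5.4}$$

For the lower bound, fix $s,t$ with $\Lambda(s,t)>0$, so that $0<t<1$, and let $j=\lfloor tm\rfloor$. Apply Lemma 5.2 to $[j-1]$, and then adjoin $j$ to $S$, which adds at most $s$ to the cost. We obtain $e^{m(\Lambda(s,t)-\delta)}$ pairs for which the left side of the relevant identity exceeds $\eta m/2$. By (5.1) and Lemmas 2.1 and 2.2, all of them are examined.

For the upper bound, divide the examined pairs with $d\ge1$ into at most $m^3$ classes according to $(p,j,k)$, where $p=\min D$. Under the queue, an examined pair satisfies
$$w(S^+)\ge\mathrm{top}_k([j-1])-o(m)\ge\mathrm{top}_k([j])-o(m).$$
After pre-sorting, it satisfies $w(S^+)\ge\mathrm{top}_k([m])-o(m)$, because $[k]$ is at level 1. In both cases, the left side of the relevant identity is at least $-o(m)$.

Take any sequence of classes, and let $s_m$ be the $k$th largest weight that attains the maximum in that identity. Pass to a subsequence on which $j/m\to t$ and $s_m\to s\in[0,\infty]$. If $s=\infty$, then $ks_m\le w([m])=O(m)$ gives $k=o(m)$, and the class has $e^{o(m)}$ members. Otherwise, Lemma 5.2 bounds its size by
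$$e^{m\Lambda(s,t)+o(m)}.\tag{5.5}$$

Under the stack, put $B=\{p+1,\dots,m\}$ and $k'=|S\cap B|=k-p+1$. Lemmas 2.1 and 2.2 give $w(S^+)\ge w([p])+\mathrm{top}_{k'-1}(B)-o(m)$. Hence
$$w(S^+\cap B)\ge\mathrm{top}_{k'}(B)-o(m).$$
Within a class, $S\cap B$ determines $S$. Apply the preceding argument to the covariates in $B$, along a subsequence on which $p/m$ also converges. The value $b(s,t)$ is unchanged, and $\nu_t$ is replaced by a smaller measure. So (5.5) holds again, and (5.4) is proved.

In the pre-sorted case, the limit in (5.4) is $\rho_P$, which is therefore positive. In the other two cases,
$$\Lambda(s,t)=\inf_{\lambda\ge0}\{tA(\lambda)+(1-t)\lambda a\},\qquad A(\lambda)=\mathbb E\,\ell(\lambda|W-s|),$$
where $a=\mathbb EW$ or $a=\mathbb E\min(W,s)$. At $\lambda_0=r(s,a)/a$, the expression in braces equals $r(s,a)$ for every $t$. For $t=a/(a-A'(\lambda_0))$, convexity shows that $\lambda_0$ is its minimizer. Thus $\sup_t\Lambda(s,t)=r(s,a)$, and the two limits are $\rho_Q$ and $\rho_S$.

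The function $r(s,\mathbb E\min(W,s))$ is positive and continuous. By dominated convergence, it tends to zero as $s\to0$ and as $s\to\infty$, so it attains its supremum. Since $W$ is unbounded, $\mathbb E\min(W,s)<\mathbb EW$. Since $r(s,a)$ increases strictly with $a$, we get $\rho_S<\rho_Q$.

**Adaptive orderings.** The comparison with pre-sorting rests on an exchange argument.

**Lemma 5.3** *Fix nonnegative weights, a depth $h$, and any function $\theta$. Among all adaptive orderings, the order of decreasing weight minimizes the number of states of depth at most $h$ with $w(D)<\theta(|A|,|D|)$.*

**Proof.** Use induction on $h$; the case $h=0$ is trivial. Each subtree of the root poses a problem of the same form, so we may assume that both use decreasing order.

Suppose the root decides a covariate $i$ other than the heaviest one, $i_*$. Both children then decide $i_*$. Interchange these two decisions. The four states at depth two are unchanged, and we keep their subtrees. At depth one, $(\{i_*\},\emptyset)$ is counted exactly when $(\{i\},\emptyset)$ was, and $(\emptyset,\{i_*\})$ is counted only if $(\emptyset,\{i\})$ was. The count has not increased. Apply the induction hypothesis to both subtrees once more. $\square$

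The lower bound for pre-sorting produced $e^{m(\rho_P-\delta)}$ states, for arbitrarily small $\delta$ and some $\eta>0$, with
$$w(D)<w([m])-\mathrm{top}_{|A|+1}([m])-\eta m/2.$$
By Lemma 5.3, every adaptive ordering has at least as many such states. By (5.1) and (4.1), LB examines all of them. This proves parts 1 and 2.

**The additional tests.** By Lemma 2.1, the incumbents of LB and LBOT always have the same values. So LBOT can skip a pair $S$ that LB examines only if $\Theta(k)\ne\emptyset$ for some incumbent and some $B\supset S^+$.

Fix $\delta>0$, and suppose that $k\ge\delta m$ and $j\le(1-\delta)m$. Uniformly in $\Omega=\Omega_{(k)}$, the coefficient vector $\hat\beta=G_{\Omega\Omega}^{-1}v_\Omega$ is within Euclidean distance $o(\sqrt m)$ of $z_\Omega$. Hence $\|\hat\beta\|_\infty=o(\sqrt m)$.

Likewise, $g_{B\setminus\Omega}$ is within $o(\sqrt m)$ of $z_{B\setminus\Omega}$. We have $|B\setminus\Omega|\ge m-j\ge\delta m$ and $k_1\ge\delta m$. Since $\mathbb P\{W=0\}=0$, the $\lceil\delta m\rceil$ smallest weights have a sum of order $m$. Thus $\|g\|_{(k_1)}\ge c_\delta\sqrt m$ for some $c_\delta>0$. The denominator in (2.2) is at most one, so $\Theta(k)=\emptyset$ for large $m$.

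Every pair saved by LBOT therefore has $k<\delta m$ or $j>(1-\delta)m$. There are at most $\sum_{k<\delta m}\binom mk$ pairs of the first kind, and the exponent of this sum tends to zero with $\delta$. By (5.5), the number of pairs of the second kind that LB examines has exponent at most
$$\inf_{\lambda\ge0}\Big\{\lambda\delta\,\mathbb EW+\sup_s\mathbb E\,\ell(\lambda|W-s|)\Big\}.$$
The supremum tends to zero as $\lambda\to\infty$, because the distribution function of $W$ is uniformly continuous. So this exponent also tends to zero with $\delta$, which proves part 3. $\square$

## 6 Comparison with Simulations

The three exponents are unchanged when $W$ is rescaled. For centered normal coefficients of any fixed variance, we may therefore take $W\sim\chi_1^2$. A coarse quadrature gives
$$e^{\rho_Q}\approx1.70,\qquad e^{\rho_S}\approx1.52,\qquad e^{\rho_P}\approx1.32.$$
These decimals, like the one for $e^\kappa$, are not certified, and no proof uses them.

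The LB and LBOT columns below are the averages in Table 3 of Ni and Huo (2006), who used the queue with $n=1000$. Theorem 5.1 predicts the growth rate, but not the prefactor.

| $m$ | $F_{m+2}/2$ | $1.70^m$ | LB | LBOT |
|---|---|---|---|---|
| 10 | 72 | 202 | 148.7 | 131.3 |
| 12 | 188.5 | 583 | 598.9 | 550.6 |
| 14 | 493.5 | 1684 | 1714.3 | 1643.3 |
| 16 | 1292 | 4866 | 6226.2 | 6112.2 |
| 18 | 3382.5 | 14063 | 21034.0 | 20973.7 |
| 20 | 8855.5 | 40642 | 42654.8 | 42278.6 |

The relative saving of LBOT falls from about 12% to below 1%, in line with part 3 of Theorem 5.1. Scale invariance also accounts for their observation that changing the coefficient variance has little effect on the count for LB.

## 7 Discussion

The closest work is that of Furnival and Wilson (1974) and Ni and Huo (2006), from whom we take the algorithms, the tree and the random model. The monotonicity of incumbents in Lemma 2.1 is Lemma 3.4 of Ni and Huo. Narendra and Fukunaga (1977) used the same bounding principle for general monotone criteria.

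Gatu and Kontoghiorghes (2006) gave a faster variant of LB, and Hofmann, Gatu and Kontoghiorghes (2007) studied reordering inside the tree. Somol, Pudil and Kittler (2004) showed by experiment that the cost of branch and bound depends strongly on the diversity of the features. Park and Klabjan (2017) fitted exponential curves to running times of LB. We know of no earlier exponential lower bound valid for every criterion, and no earlier exact exponent for LB on random regressions.

Rigorous analyses exist for other branch-and-bound methods. They include the random trees of Smith (1984), the hard knapsack problems of Chvátal (1980), and the lower bounds of Dey, Dubey and Molinaro (2021). These concern particular distributions or constructed instances, whereas the lower bounds in Theorems 3.1 and 4.1 randomize only the order. Theorem 5.1 is closest in spirit to the large-deviation analysis of sphere decoding by Jaldén and Ottersten (2005). Counting the nodes whose bound beats the optimum, as in (4.1), is a standard device. The concentration step in Theorem 3.1 is the usual blowing-up argument.

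Our results have definite limits. Theorem 3.1 does not cover warm starts, or general tests that exploit the covariates already kept. None of the theorems covers the convex relaxations used by Bertsimas, King and Mazumder (2016) or Hazimeh, Mazumder and Saab (2020). The optimality of pre-sorting is proved only in the nearly orthogonal model of Section 5. Finally, the criterion in part 3 of Theorem 3.1 is combinatorial. Whether least squares can attain the golden ratio remains open.

## 8 Conclusion

With the covariates in random order, the best-case base for the expected number of pairs examined by LB is exactly $4/3$. For the queue without a warm start, the best base over strictly monotone criteria is exactly the golden ratio, and forcing tests cannot lower it. In the nearly orthogonal random model, replacing the queue by a stack saves an exponential factor, pre-sorting attains the best exponent among all orderings, and the additional tests save only subexponentially many pairs.
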